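# Nonsingular smoothing of nonsmooth equations in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing trust region methods for $F(x)=0$ assume a smooth approximation of $F$ which is Jacobian consistent and has nonsingular Jacobians on a level set. We determine when such an approximation exists for a locally Lipschitz map $F:\mathbb R^2\to\mathbb R^2$ with bounded level sets. It exists for every level set if and only if each system $F(x)=y$ has a nonempty connected solution set. Nothing is assumed about the generalised Jacobian, and $F$ need not be injective. The construction moves the level curves of the two components by curve shortening flow. If the components of such a map are globally Lipschitz, it also yields, on every disc, approximating smooth embeddings whose components obey the same Lipschitz bounds.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. Smoothing methods solve
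$$F(x)=0 \tag{1.1}$$
by linearising a smooth approximation $f(\cdot,\varepsilon)$ of $F$ while driving $\varepsilon$ to zero, see for example [2, 21, 22].

The trust region method of Yang [22] asks two things of the Jacobian $f_x$. It must be nonsingular on a level set of $\|F\|$. It must also be *Jacobian consistent* in the sense of Chen, Qi and Sun [2]: its rows must approach the Clarke subdifferentials of the components of $F$. Convolution supplies consistency but can destroy nonsingularity, even for a piecewise linear homeomorphism (Remark 1). For which $F$ can the two requirements be met together?

The known sufficient conditions are algebraic. They cover complementarity problems of $P_0$ type [2, 8], and maps whose Clarke Jacobians contain only nonsingular matrices, for which convolution works, see [18]. There is also a topological restriction, since limits of injective maps have connected solution sets under suitable boundedness conditions [10].

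We prove that in the plane this restriction is the only one. Let $F:\mathbb R^2\to\mathbb R^2$ be locally Lipschitz and *proper*, that is, let all level sets of $\|F\|$ be bounded. Then the hypotheses of the global convergence theorem in [22] can be met for every starting point if and only if all sets $F^{-1}(y)$ are nonempty and connected (Theorem 4.2).

The closest earlier results concern approximation by diffeomorphisms. Planar Sobolev homeomorphisms are $W^{1,p}$ limits of diffeomorphisms for $1\le p<\infty$ [13, 16], and Iwaniec and Onninen [17] extended this to maps with connected fibres for $1<p<\infty$. Three-dimensional results for finite $p$ have been announced in [20]. Convergence of this kind gives no pointwise control of the gradients, which is what consistency requires. For $L$-bi-Lipschitz planar maps, Daneri and Pratelli [3] obtain smooth approximations with bi-Lipschitz constant $CL^{28/3}$. Our Theorem 4.1 needs no inverse map, and it keeps the gradient of each component, at every point, arbitrarily close to the convex hull of the nearby gradients of that component. To our knowledge this is new. The theorems of [16, 17] are used in the proof.

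Our main tool is curve shortening flow, applied separately to the level curves of $F_1$ and of $F_2$. It preserves convex constraints on the gradient of each component, and it creates no new intersections between the two families of curves. The second property was used by Hsu [14] to deform smooth projective planes. Flows of foliations also appear in Lauer [19].

Throughout, $\|\cdot\|$ is the Euclidean norm, $a\wedge b=\det(a,b)$, $D(x,r)$ is a closed disc and $B_r=D(0,r)$. Smooth means $C^\infty$, and $k_r$ is the standard radial mollifier supported in $B_r$. The zero vector counts as lying within any angle of any direction.

Section 2 contains the definitions and some facts about planar maps. Section 3 treats the flow. In Section 4 we construct the smoothing and derive the characterisation. Section 5 lists the questions that remain.

## 2. Preliminaries

Let $\partial F_i$ be the Clarke subdifferential, and let $\partial_CF(x)$ consist of the matrices whose $i$th row lies in $\partial F_i(x)$ for each $i$.

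**DEFINITION 2.1** ([2, 22]). A *smoothing approximation function* of $F$ is a map $f:\mathbb R^n\times(0,\infty)\to\mathbb R^n$, continuously differentiable in $x$, such that $\|f(x,\varepsilon)-F(x)\|\le\mu\varepsilon$ for a constant $\mu$. It is *Jacobian consistent* if, for every $x$,
$$\operatorname{dist}(f_x(x,\varepsilon),\partial_CF(x))\to0\quad\text{as }\varepsilon\downarrow0 .$$

Given a starting point $x^0$ and $\alpha\in(0,1)$, the analysis in [22] rests on the following.

**ASSUMPTION A.** (i) The set $L_0=\{x:\|F(x)\|\le(1+\alpha)\|F(x^0)\|\}$ is bounded. (ii) The matrix $f_x(x,\varepsilon)$ is nonsingular for all $x\in L_0$ and $\varepsilon>0$.

From now on $n=2$. For $\delta>0$ put
$$C_i^\delta(F,x)=\operatorname{conv}\,\partial F_i(D(x,\delta))+B_\delta,\qquad 
\widehat C_i^\delta(F,x)=\operatorname{conv}\big(\{0\}\cup\partial F_i(D(x,\delta))\big)+B_\delta .$$

**DEFINITION 2.2.** A locally Lipschitz map $G$ is a *$\delta$-approximation* of $F$ on a set if $\|G(x)-F(x)\|\le\delta$ and $\partial G_i(x)\subseteq C_i^\delta(F,x)$ for $i=1,2$ and all $x$ in that set.

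The map $C_i^\delta(F,\cdot)$ has closed graph and convex values. It therefore suffices to check the inclusion for $\nabla G_i$ almost everywhere near the set.

Let $\mathcal M$ be the class of proper locally Lipschitz maps of $\mathbb R^2$ whose fibres $F^{-1}(y)$ are all nonempty and connected. Let $\mathcal M^+$ consist of its members of degree one. Let $\mathcal G$ be the class of smooth diffeomorphisms $G$ of $\mathbb R^2$ for which $G(x)-x$ is periodic under some lattice $\ell\mathbb Z^2$. These preserve orientation.

We use two approximation theorems. A continuous surjection $S^2\to S^2$ of class $W^{1,2}$ with connected fibres is a limit of homeomorphisms, uniformly and in $W^{1,2}$ [17]. A $W^{1,2}$ homeomorphism between planar domains is a limit of smooth diffeomorphisms in the same sense [16].

**LEMMA 2.1.** *Every $F\in\mathcal M$ has degree $\pm1$. If $F\in\mathcal M^+$ and $R>0$, there are $G^j\in\mathcal G$ which converge to $F$ on $B_R$, uniformly and in $W^{1,1}$.*

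**PROOF.** Take an open disc containing $F(B_{R+1})$. Let $\pi:\mathbb R^2\to S^2$ be a Lipschitz map which sends this disc diffeomorphically onto the sphere minus a pole, and its complement to the pole. Then $\pi\circ F$ extends to a Lipschitz surjection of $S^2$ with connected fibres. By [17] it is a limit of homeomorphisms, so its degree is $\pm1$.

Composing with $\pi^{-1}$ and using [16], we obtain smooth embeddings of $B_R$ converging to $F$. They eventually preserve orientation if the degree is one. Such an embedding extends to a diffeomorphism which is the identity outside a compact set, and hence to a member of $\mathcal G$. ∎

If a Lipschitz map $H$ is a uniform limit on a disc of members of $\mathcal G$, then on that disc
$$\det H'\ge0\ \text{ a.e.},\qquad\text{and each $H_i$ obeys the weak maximum and minimum principles.}\tag{2.1}$$
The first statement follows from the stability of the local degree. The second holds because the approximating components have no critical points.

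**LEMMA 2.2.** *Let $F$ be continuous and proper, and let $R>0$. There is $R'>R$ with the following property. If $f$ is $C^1$, with $\det f'\neq0$ and $\|f-F\|\le1$ on $B_{R'}$, then $f$ maps some open set between $B_R$ and $B_{R'}$ diffeomorphically onto an open disc containing $B_R$.*

**PROOF.** Take $M>R+1+\max_{B_R}\|F\|$, and $R'$ with $\|F\|>M+1$ on $\partial B_{R'}$. Then $f$ is a proper local diffeomorphism, hence a covering, from $\{x\in B_{R'}:\|f(x)\|<M\}$ to the open disc of radius $M$. Take the component containing $B_R$. ∎

**LEMMA 2.3.** *Let $\xi$ be a continuous nonvanishing vector field on a closed disc, and let $\lambda>0$. There is a smooth function $w$ on the disc whose gradient is nonzero and within angle $\lambda$ of $\xi$.*

**PROOF.** Approximating a continuous argument of $\xi$, we may take $\xi$ smooth and nonvanishing on $\mathbb R^2$. Kamke's theorem, see [12], says that a smooth foliation of the plane has, on every bounded open set, a smooth first integral without critical points. Apply it to the foliation orthogonal to $\xi$ and choose the sign. ∎

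The next lemma adapts Hopf's secant argument. For $G\in\mathcal G$, choose continuous arguments $\theta_i$ of $\nabla G_i$ with $0<\theta_2-\theta_1<\pi$.

**LEMMA 2.4.** *On the set of pairs $(x,y)$ with $G_1(y)>G_1(x)$ or $G_2(y)>G_2(x)$, there is a continuous argument $\omega(x,y)$ of $y-x$ such that:*

(i) *if $G_i>G_i(x)$ on the segment $(x,y]$, then $|\omega(x,y)-\theta_i(x)|\le\pi/2$;*

(ii) *if $G_i<G_i(y)$ on $[x,y)$, then $|\omega(x,y)-\theta_i(y)|\le\pi/2$.*

**PROOF.** Write $G(y)=G(x)+s(\cos\psi,\sin\psi)$ with $s>0$ and $-\pi/2<\psi<\pi$. The vector $(y-x)/s$ extends continuously, without zeros, to the convex parameter set $\mathbb R^2\times[0,\infty)\times[-\pi/2,\pi]$. It therefore has a continuous argument $\omega$.

At $s=0$ the vector is $G'(x)^{-1}(\cos\psi,\sin\psi)$, whose argument increases with $\psi$. We can normalise $\omega$ so that its values there for $\psi=-\pi/2,0,\pi/2,\pi$ are
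$$\theta_1-\pi/2,\quad\theta_2-\pi/2,\quad\theta_1+\pi/2,\quad\theta_2+\pi/2 .$$
In case (i), slide $y$ to $x$ along the segment. Then $\omega$ is constant and $s\to0$, while $\psi$ stays in $(-\pi/2,\pi/2)$ if $i=1$ and in $(0,\pi)$ if $i=2$. This gives the bound. In case (ii), slide $x$ to $y$. ∎

**REMARK 1.** The map $F(x)=\big(x_1-c\,\big|x_2+|x_1|\big|,\ x_2+|x_1|\big)$ is a composition of two shears, so $F\in\mathcal M^+$. Let $p_{\pm\pm}$ be the masses which $k_\varepsilon(x-\cdot)$ gives to the four sectors determined by the signs of $x_1$ and $x_2+|x_1|$. Then
$$\det(k_\varepsilon*F)'(x)=1-4c\,(p_{++}p_{--}-p_{+-}p_{-+}).$$
At $x=\varepsilon(-2,1)/\sqrt5$ we have $p_{+-}=0$, while $p_{++}p_{--}$ is positive and independent of $c$ and $\varepsilon$. For large $c$ the determinant thus changes sign within distance $O(\varepsilon)$ of the solution, and convolution violates Assumption A (ii).

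## 3. The flow

A curve $X$ moves by curve shortening flow if $X_t=X_{ss}=\kappa\nu$, where $s$ is arclength and $\nu$ a unit normal. For a Lipschitz function $u$ on $\mathbb R^2$, let $S_tu$ be the viscosity solution at time $t$ of
$$U_t=\|\nabla U\|\operatorname{div}\frac{\nabla U}{\|\nabla U\|},\qquad U(\cdot,0)=u. \tag{3.1}$$
We apply $S_t$ to maps componentwise. The following properties are standard [5, 9].

**(S1)** The operator $S_t$ preserves order. It commutes with translations and with $u\mapsto\Theta\circ u$ for nondecreasing Lipschitz $\Theta$. Moreover $S_t[r^{-1}u(r\,\cdot)]=r^{-1}(S_{r^2t}u)(r\,\cdot)$. In particular, it preserves every inequality $u(\cdot+h)\le u+c$.

**(S2)** $|S_tu-S_{t'}u|\le\operatorname{Lip}(u)\sqrt{2|t-t'|}$.

**(S3)** If $u^j$ and $u$ are Lipschitz and $u^j\to u$ locally uniformly, then $S_tu^j\to S_tu$ locally uniformly.

No common Lipschitz constant is needed in (S3). To reduce to that case, truncate all functions at $\pm M$, which (S1) permits. Then trap $u^j$ between $u\pm(\epsilon+2M\min\{1,(\|x\|-R)_+\})$ and let $R\to\infty$ and $\epsilon\to0$.

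**LEMMA 3.1.** *Suppose $\operatorname{Lip}(u)\le L$ and $\nabla u\cdot e\ge c>0$ a.e., where $\|e\|=1$. Then $\nabla S_1u$ is a.e. a positive multiple of a unit field $\nu$ satisfying $\|\nu(x)-\nu(y)\|\le C\|x-y\|^{1/2}$, where $C$ depends only on $L/c$.*

**PROOF.** The level sets of $u$ are entire graphs of slope at most $L/c$. They evolve as smooth graphs with the same slope bound, and at time one their second derivatives are bounded in terms of $L/c$ [4]. By comparison, the vertical distance between the graphs at levels $a<b$ stays between $(b-a)/L$ and $(b-a)/c$. The evolved graphs are thus the level sets of a Lipschitz viscosity solution of (3.1), which must be $S_tu$.

Let $\nu$ be their upward normal at time one. Every graph has tangent discs of a radius $r=r(L/c)$ on both sides. If $S_1u(x)\le S_1u(y)$, the lower disc at $x$ and the upper disc at $y$ have disjoint interiors. Hence $\|y-x+r(\nu(x)+\nu(y))\|\ge2r$, which gives $\|\nu(x)-\nu(y)\|^2\le4\|x-y\|/r$. ∎

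**PROPOSITION 3.1.** *If $G\in\mathcal G$, then $S_tG$ is smooth in $(x,t)$ and belongs to $\mathcal G$ for all $t\ge0$. The level curves of its components move by curve shortening flow, and*
$$S_tG_i(x)\in G_i\big(D(x,\sqrt{2t})\big). \tag{3.2}$$

**PROOF.** The level curves of $G_i$ foliate the torus $\mathbb R^2/\ell\mathbb Z^2$ by noncontractible closed curves. By Grayson's theorem [11], their flows exist for all time. These depend smoothly on the level $a$. The normal component $\phi$ of $\partial X/\partial a$ solves $\phi_t=\phi_{ss}+\kappa^2\phi$, so it stays positive. The curves therefore continue to foliate the torus. They define a smooth solution of (3.1) without critical points, which is $S_tG_i$.

Two curves from different families initially meet once, transversally. The number of intersections does not increase, and it drops at a tangency [1]. For homological reasons it cannot drop to zero. Thus $\det(S_tG)'\ne0$, and periodicity gives $S_tG\in\mathcal G$. Comparison with shrinking circles gives (3.2). ∎

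We also need a local version of the last statement in (S1). It uses a two-point maximum principle, as in [15], with the cutoff of [4].

**LEMMA 3.2.** *Let $\sigma\ge0$ be positively homogeneous of degree one and smooth away from $0$, and let $r,\delta>0$. There are $T,r'>0$ with the following property. Let $U(\cdot,t)=S_tG_i$ with $G\in\mathcal G$, let $\epsilon\ge0$, and suppose that*
$$U(x+h,0)-U(x,0)\le\sigma(h)+\epsilon\qquad(x\in D(x_0,r),\ \|h\|\le r).$$
*Then, for $0\le t\le T$,*
$$U(x+h,t)-U(x,t)\le\sigma(h)+\delta\|h\|+\epsilon\qquad(x\in D(x_0,r/2),\ \|h\|\le r').$$

**PROOF.** Put
$$\chi=Ae^{-\Lambda t}(r^2-\|x-x_0\|^2-2t)_+^3,$$
where $A(3r^2/4)^3=2/\delta$ and $\Lambda>0$ is chosen below. Constants $C$ depend only on $\sigma,r,\delta$. Along a flowing curve, $\|X-x_0\|^2+2t$ solves the heat equation. Hence
$$(\partial_t-\partial_s^2)\chi\le-\Lambda\chi,\qquad\chi_s^2\le C\chi .$$

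Let $b_0=\min\{1,1/(Ar^5)\}$, and fix $a\in\mathbb R$ and $0<b\le b_0$. For $x$ on the curve $U=a$ and $y$ on the curve $U=a+b+\epsilon$, set
$$h=y-x,\qquad m=b-\sigma(h),\qquad W=\chi(x,t)\,m-\|h\| .$$
We can have $W\ge0$ only if $x\in D(x_0,r)$, $\|h\|\le r$ and $m>0$. Thus $W<0$ initially.

Suppose $W$ has a first zero. There $\chi m=\|h\|>0$ and $m\le1$. Choose unit tangents $\tau$ at $x$ and $\tau'$ at $y$ with $\tau\cdot\tau'\ge0$, and put
$$e=h/\|h\|,\qquad p=e+\chi\nabla\sigma(h),\qquad\Delta=\tau'-\tau .$$
The first-order conditions are $p\cdot\tau'=0$ and $p\cdot\tau=-m\chi_s$. Since $\|p\|\ge p\cdot e=1+\chi\sigma(e)\ge1$, they imply
$$\|\Delta\|^2\le2m^2\chi_s^2\le Cm^2\chi,\qquad |e\cdot\tau|+|e\cdot\tau'|\le C\sqrt\chi .$$
As $\Delta$ is orthogonal to $\tau+\tau'$, it follows that $|e\wedge\Delta|^2\le C\chi\|\Delta\|^2$.

Let $\mathcal L=\partial_t-(\partial_s+\partial_{s'})^2$, where $s,s'$ are the two arclengths. Then $\mathcal Lh=0$, and at the first zero
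$$0\le\mathcal LW=m\,\mathcal L\chi+2\chi_s\nabla\sigma\cdot\Delta+\chi\,\Delta^T\nabla^2\sigma(h)\Delta+\frac{|e\wedge\Delta|^2}{\|h\|}\le(C-\Lambda)m\chi .$$
Here we used $\|\nabla^2\sigma(h)\|\le C/\|h\|$. Taking $\Lambda>C$ gives a contradiction, so $W$ stays negative.

Choose $T$ so that $\chi\ge1/\delta$ on $D(x_0,r/2)\times[0,T]$. On this set, whenever $b=U(x+h,t)-U(x,t)-\epsilon$ lies in $(0,b_0]$, we have $b<\sigma(h)+\delta\|h\|$. Finally choose $r'$ so that $\sigma(h)+\delta\|h\|<b_0$ for $\|h\|\le r'$. The intermediate value theorem on $[x,x+h]$ then excludes $b>b_0$. ∎

The sign condition on $\sigma$ means that Lemma 3.2 localises only convex constraints which contain the origin. For this reason the construction below has two stages.

## 4. Existence of the smoothing and global convergence

Let
$$\Sigma=\{x:0\in\partial_CF(x)\}.$$
This set is closed, and it may be large. We first make $F$ smooth and nonsingular away from $\Sigma$. Near $\Sigma$, consistency allows both gradients to be shortened, and there we discard the level curves which the flow has not made regular.

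**PROPOSITION 4.1.** *Let $F\in\mathcal M^+$, and let $Z$ be a compact set disjoint from $\Sigma$. For all $R,\delta>0$ there is a $\delta$-approximation $F^*\in\mathcal M^+$ of $F$ on $B_R$ which is smooth, with positive Jacobian determinant, near $Z$.*

**PROOF.** Choose a smooth $\zeta\ge0$, with compact support disjoint from $\Sigma$, such that $\Omega=\{\zeta>0\}$ contains $Z$.

*Step 1.* We show that for every $\delta'>0$ there is a $\delta'$-approximation $g$ of $F$ on $\mathbb R^2$ which equals $F$ off $\Omega$ and is smooth on $\Omega$, with $\det g'\ge-\delta'$ there.

Let $\bar F$ be globally Lipschitz and equal to $F$ near $\overline\Omega$. For $\rho,\epsilon\in(0,1)$ put $s=\epsilon\zeta$ and
$$g(x)=\int k_{\rho s(x)}(x-y)\,(S_{s(y)^2}\bar F)(y)\,dy\qquad(x\in\Omega).$$
Put $g=F$ elsewhere. Then $g$ is smooth on $\Omega$, and $\|g-F\|\le Cs$ by (S2).

Fix $\rho$, and consider any $\epsilon_j\to0$ and $x^j\in\Omega$, with corresponding maps $g^j$. Put $s_j=\epsilon_j\zeta(x^j)$. Along a subsequence, $x^j\to\bar x$ and
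$$s_j^{-1}\big(\bar F(x^j+s_jz)-F(x^j)\big)\to H(z)$$
locally uniformly. In the variable $z$ the scale function becomes $\epsilon_j\zeta(x^j+s_jz)/s_j$, which equals one at the origin and has gradient $O(\epsilon_j)$. Properties (S1)–(S3) therefore give
$$(g^j)'(x^j)\to V:=(k_\rho*U)'(0),\qquad U=S_1H .$$
By the definition of Clarke's directional derivative,
$$H_i(z+h)-H_i(z)\le\max\{v\cdot h:v\in\partial F_i(\bar x)\}.$$
By (S1), the same holds for $U_i$. Hence $V\in\partial_CF(\bar x)$.

Lemma 2.1 and rescaling show that $H$ is a locally uniform limit of members of $\mathcal G$. So is $U$, by Proposition 3.1 and (S3). Thus $\det U'\ge0$ a.e.

By compactness of $\overline\Omega$, one of the sets $\partial F_i(\bar x)$ has distance at least $c>0$ from the origin, where $c$ is independent of $\bar x$. Say $i=1$, the other case being symmetric. Lemma 3.1 gives a Hölder field $\nu$ with $\nabla U_1=\|\nabla U_1\|\nu$ and $\nu\wedge\nabla U_2\ge0$ a.e. Consequently
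$$\det V=\iint\nabla U_1(z)\wedge\nabla U_2(z')\,k_\rho(z)k_\rho(z')\,dz\,dz'\ge-C\sqrt\rho,$$
where $C$ is independent of $\rho$ and of the sequence.

Fix $\rho$ with $C\sqrt\rho<\delta'$. Since the sequences were arbitrary, the required bounds hold throughout $\Omega$ once $\epsilon$ is small. The map $g-F$ is continuous, vanishes off $\Omega$ and has bounded gradient on $\Omega$. It is therefore Lipschitz, with gradient zero a.e. off $\Omega$. This completes Step 1.

*Step 2.* We raise the determinant by finitely many shears. Let $x_0\in\overline\Omega$ and suppose $0\notin\partial F_1(x_0)$; otherwise work with $(F_2,-F_1)$. After a rigid motion, $x_0=0$ and $\partial F_1/\partial x_1\ge c>0$ near $0$.

Choose a small open rectangle $Q=(-r,r)\times(-r',r')$ and an open interval $J\ni F_1(0)$ such that $F_1$ lies below $\overline J$ on the left side of $Q$ and above $\overline J$ on the right side. Put $Y=F_1^{-1}(J)$. Then $Y\cap Q$ is a connected band from the bottom of $Q$ to its top.

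Let $\gamma:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\gamma'(0)>0$ and $\gamma'$ supported in $(-r',r')$. The form $\gamma'(x_2)\,dx_2$ on $Y\cap Q$, extended by zero, is smooth and closed on $Y$. The components of $Y$ are simply connected by (2.1). The form thus has a primitive $\psi:Y\to[0,1]$ which equals $\gamma(x_2)$ on the band.

Take a smooth $\beta\ge0$ with compact support in $J$ and $\beta(F_1(0))>0$. For $G$ uniformly close to $F$, the shear
$$G\longmapsto\big(G_1,\ G_2+\eta\,\beta(G_1)\psi\big)\tag{4.1}$$
is well defined, the added term being zero off $Y$. It increases $\det G'$ by
$$\eta\,\beta(G_1)\,\gamma'(x_2)\,\partial G_1/\partial x_1\tag{4.2}$$
on $Q$ and leaves it unchanged elsewhere. If $G$ is a $\delta_0$-approximation of $F$ on $Q$, with $\delta_0$ small, then (4.2) is nonnegative. It is at least $c'\eta$ on a fixed neighbourhood of $x_0$, for some $c'>0$.

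Cover $\overline\Omega$ by finitely many such neighbourhoods, take common constants $c'$ and $\delta_0\le\delta$, and enlarge $R$ so that $B_R$ contains all the rectangles. Each shear changes the map by $O(\eta)$, uniformly on $\mathbb R^2$ and in Lipschitz norm on $B_{R+1}$. Fix $\eta>0$ so that the total change is below $\delta_0/2$. Apply the shears successively to the map $g$ of Step 1, with $\delta'<\min\{\delta_0/2,c'\eta\}$.

The result $F^*$ is a $\delta$-approximation on $B_R$. It is smooth with positive determinant on $\Omega$, and its determinant is nonnegative a.e. Since $F^*-F$ is bounded, $F^*$ is proper and has degree one, so it is onto.

*Step 3.* Suppose a fibre of $F^*$ is the union of disjoint nonempty compact sets $K_1,K_2$. The preimage of a small open disc $D$ about the image point splits into disjoint open sets $W_1\supset K_1$ and $W_2\supset K_2$. The corresponding degrees equal $|D|^{-1}\int_{W_k}\det(F^*)'$. They are nonnegative integers with sum one, so we may assume $\det(F^*)'=0$ a.e. on $W_2$.

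Then $W_2$ misses $\Omega$, $\det F'=0$ a.e. on $W_2$, and each shear has $\beta(G_1)\nabla\psi=0$ on $W_2$. The term added in (4.1) is therefore locally constant on every level set of $G_1$ in $W_2$. Hence the fibres of $F$ and $F^*$ through any point of $W_2$ coincide near that point.

For $x\in K_2$, it follows that $K_2$ meets $F^{-1}(F(x))$ in a relatively open and closed set. This connected fibre thus lies in $W_2$. Since $F$ is proper and onto, $F(W_2)$ contains a disc. This contradicts $\det F'=0$ a.e. on $W_2$. ∎

**PROPOSITION 4.2.** *Let $F\in\mathcal M^+$ and $B=B_R$. Let $N\subset\operatorname{int}B$ be a finite, possibly empty, union of closed discs near which $F$ is smooth with $\det F'>0$. Put $n_i=\nabla F_i/\|\nabla F_i\|$ there. Choose $\lambda\in(0,\pi/20)$ so that the angle from $n_1$ to $n_2$ lies in $(10\lambda,\pi-10\lambda)$ on $N$.*

*For every $\delta\in(0,1)$ there are a Lipschitz map $P$ and a continuous unit field $\xi$ on $B$ such that $\|P-F\|\le\delta$ and, almost everywhere:*

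(a) $\nabla P_i(x)\in\widehat C_i^\delta(F,x)$;

(b) *$\nabla P_1=\|\nabla P_1\|\,\xi$ and $\xi\wedge\nabla P_2\ge0$;*

(c) *on $N$, $\xi$ is within angle $\lambda$ of $n_1$, and $\nabla P_2$ is within angle $\lambda$ of $n_2$.*

**PROOF.** Choose $M>2+\max_B\|F\|$, and $B'=B_{R'}\supset B$ with $\|F\|>2M+1$ on $\partial B'$. Take $G^j\to F$ on $B_{R'+2}$ as in Lemma 2.1.

Choose $r_0>0$ and a smooth cutoff $\zeta$, supported in the part of $\operatorname{int}B$ where $F$ is smooth and nonsingular. We require that, for every $x\in N$, on $D(x,2r_0)$ we have $\zeta=1$ and $n_i$ is within angle $\lambda$ of $n_i(x)$.

We fix a small $T>0$ and then let $j\to\infty$. Constants $C$ are independent of $T$ and $j$.

*Step 1: averaged estimates.* Fix $i$. Let $\Gamma^a_t$ be the level curves of $S_tG^j_i$, with normal $\nu$ in the direction of the gradient. As in [6], we average over the levels:
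$$\langle\phi\rangle_t=\int_{\mathbb R}\int_{\Gamma_t^a}\phi\,ds\,da=\int\phi\,\|\nabla S_tG_i^j\|\,dx .$$
For $\chi=((R'+2)^2-\|x\|^2-2t)_+^3$, each curve satisfies $\frac d{dt}\int\chi\,ds\le-\int\chi\kappa^2ds$. Hence
$$\sup_{t\le T}\langle1_{B'}\rangle_t+\int_0^T\langle1_{B'}\kappa^2\rangle_t\,dt\le C. \tag{4.3}$$
Near $N$ we use the relative energy of [7]:
$$\frac d{dt}\int\zeta^2(1-n_i\cdot\nu)\,ds=\int\Big(-\zeta^2\kappa^2+2\zeta\kappa\,\nabla\zeta\cdot\nu-\kappa\operatorname{div}(\zeta^2n_i)\Big)ds\le\int\Big(C1_{B'}-\tfrac12\zeta^2\kappa^2\Big)ds .$$
Convergence in $W^{1,1}$ gives $\langle\zeta^2(1-n_i\cdot\nu)\rangle_0\to0$. For large $j$, therefore,
$$\sup_{t\le T}\langle\zeta^2\|\nu-n_i\|^2\rangle_t+\int_0^T\langle\zeta^2\kappa^2\rangle_t\,dt\le CT. \tag{4.4}$$

By (4.3) and (4.4) there is a time $t_j\in(0,T)$ at which, for both components,
$$T\langle1_{B'}\kappa^2\rangle+\langle\zeta^2\kappa^2\rangle\le C .$$
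Put $H^j=S_{t_j}G^j$ and omit the time from now on. Differentiating $\zeta^2\|\nu-n_i\|^2$ along each curve and using the Cauchy–Schwarz inequality, we get
$$\int_{\mathbb R}\max_{\Gamma^a}\zeta^2\|\nu-n_i\|^2\,da\le2\big\langle\zeta\|\nu-n_i\|(\zeta|\kappa|+C1_{B'})\big\rangle\le C\sqrt T. \tag{4.5}$$

*Step 2: the limit map.* By (3.2), $\|H^j-F\|\le C\sqrt T\le1$ on $B'$ for large $j$.

Cover $B'$ by the interiors of finitely many discs $D(x_k,r/2)$, with $x_k\in B'$ and $r=\delta/3$. Let $\sigma_0$ be the support function of $\operatorname{conv}(\{0\}\cup\partial F_i(D(x_k,2r)))$. Choose a smooth homogeneous $\sigma$ with $\sigma_0\le\sigma\le\sigma_0+\delta\|\cdot\|/2$. Apply Lemma 3.2 with $\delta/2$ and $\epsilon=2\max_{B_{R'+2}}\|G^j-F\|$.

For small $T$, a subsequence of $H^j$ then converges uniformly on $B'$ to a Lipschitz map $H$ with
$$\nabla H_i(x)\in\widehat C_i^\delta(F,x)\quad\text{a.e.}\tag{4.6}$$
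The connected set $(H^j)^{-1}([-M,M]^2)$ contains $B$ and misses $\partial B'$, so it lies in $B'$. By a *leaf* we mean the preimage under $H^j$ of a full vertical or horizontal segment of this square.

*Step 3: good leaves.* Only countably many level sets of $H_1$ and $H_2$ have interior points. Enclose their levels in an open set $O$ of measure at most $T$. Let $A_i^j$ consist of the levels $a\in[-M,M]\setminus O$ of $H^j_i$ such that
$$\int_{\Gamma^a\cap B'}(1+\kappa^2)\,ds\le T^{-2},\qquad\nu\text{ is within angle $\lambda$ of $n_i$ on }\Gamma^a\cap\{\zeta=1\}.$$
By Step 1 and Chebyshev's inequality,
$$\big|[-M,M]\setminus A_i^j\big|\le C\sqrt T. \tag{4.7}$$
Call the corresponding leaves *good*, and put $E_i^j=\{x\in B:H_i^j(x)\in A_i^j\}$.

Good leaves have bounded length, bounded total turning and uniformly $1/2$-Hölder tangents. Any sequence of them, with $j\to\infty$, therefore subconverges in $C^1$ to a unit-speed path in a level set $\{H_i=a\}$ with $a\notin O$.

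That level set contains no Jordan curve, since by (2.1) it would also contain the interior of the curve. A locally injective path which is not injective contains a Jordan curve. So does the union of two different arcs with the same endpoints. Thus the limit path is injective, and arcs in this level set are determined by their endpoints.

*Step 4: directions of good leaves.* Let $\theta^j_i$ and $\omega^j$ be the functions of Lemma 2.4 for $H^j$. We prove three claims, passing freely to subsequences.

**Claim 1.** If $x^j,y^j\in E_i^j$ both tend to $x$, then $\theta_i^j(x^j)-\theta_i^j(y^j)\to0$.

For points on the same good leaf, injectivity of the limit path shows that the arclength between them tends to zero. So does the turning.

Otherwise, let their levels be $a_j<b_j$. Let $\bar x^j$ be a point of $\{H_i^j=a_j\}$ nearest to $y^j$. Let $\bar y^j$ be the first point of $[\bar x^j,y^j]$ at level $b_j$. Both tend to $x$ and lie on the respective leaves, so by the first case it suffices to compare the angles at these points.

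The segment $[\bar x^j,\bar y^j]$ satisfies both conditions of Lemma 2.4 and is normal to the leaf at $\bar x^j$. Hence $\omega^j(\bar x^j,\bar y^j)=\theta_i^j(\bar x^j)$, and
$$|\theta_i^j(\bar x^j)-\theta_i^j(\bar y^j)|\le\pi/2 .$$
Since $H(x)$ is interior to the square, $x$ is an interior point of both limit arcs. The leaves are disjoint, so these arcs cannot cross transversally. The difference of the angles therefore approaches $\pi\mathbb Z$, and so tends to zero.

**Claim 2.** If $x^j\in E_1^j$ and $y^j\in E_2^j$ both tend to $x$, then all limit points of $\theta_2^j(y^j)-\theta_1^j(x^j)$ lie in $[0,\pi]$.

The two leaves meet at a point $z^j$. The map $H^j$ sends their subarcs from $x^j$ to $z^j$, and from $y^j$ to $z^j$, to segments shrinking to $H(x)$. The limit arcs therefore lie in $\{H=H(x)\}$ and have the same endpoints. By Step 3 they coincide, possibly as a single point. The subarcs thus have the same limiting turning, and
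$$\theta_2^j(y^j)-\theta_1^j(x^j)=\theta_2^j(z^j)-\theta_1^j(z^j)+o(1).$$
This proves the claim.

For $x\in N$, let $e(x)$ be the unit bisector of $n_1(x)$ and $n_2(x)$. Both $F_i$ increase at a uniform rate in direction $e(x)$ on $D(x,2r_0)$. For small $T$, therefore,
$$H_i^j(y+r_0e(x))>H_i^j(y)\qquad(y\in D(x,r_0)).$$
So $\omega^j(y,y+r_0e(x))$ is defined and independent of such $y$. Let $\phi_i^j(x)$ be the argument of $n_i(x)$ within $\pi/2$ of this number. The functions $\phi_i^j$ are continuous on $N$, and $10\lambda<\phi_2^j-\phi_1^j<\pi-10\lambda$.

**Claim 3.** If $x^j\in E_i^j$ tends to $x\in N$, then $\limsup|\theta_i^j(x^j)-\phi_i^j(x)|\le\lambda$.

Let $y\in E_i^j\cap D(x,r_0)$. On the segment $[y,y+r_0e(x)]$, the function $H_i^j-H_i^j(y)$ has positive derivative at each of its zeros, because the level is good. It is therefore positive beyond $y$. Lemma 2.4 (i) gives
$$|\theta_i^j(y)-\phi_i^j(x)|\le\pi. \tag{4.8}$$
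For $y=x^j$ this difference is within $\lambda+o(1)$ of $2\pi\mathbb Z$, and the claim follows.

*Step 5: construction of $\xi$ and $P$.* Every good leaf of one family meets every good leaf of the other, and all have bounded total turning. After subtracting one multiple of $2\pi$ from all the angles, $\theta_i^j$ is thus bounded on $E_i^j$, uniformly in $j$. For small $T$, each disc of $N$ meets $E_1^j$ by (4.7). Hence $\phi_i^j$ is bounded too, by (4.8).

Pass to a subsequence along which $\phi_i^j=\phi_i$ is fixed and the graphs of $\theta_i^j$ over $E_i^j$ converge in the Hausdorff sense, or are empty. By Claim 1, the limits are graphs of continuous functions $\theta_i$ on compact sets $E_i$. Consider the intervals
$$\{\theta_1\}\ \text{ on }E_1,\qquad[\theta_2-\pi,\theta_2]\ \text{ on }E_2,\qquad[\phi_1-\lambda,\phi_1+\lambda]\ \text{ on }N,$$
together with a large constant interval on all of $B$. By Claims 2 and 3, any two intervals defined at the same point intersect. The largest lower endpoint is upper semicontinuous, and the smallest upper endpoint is lower semicontinuous. Hahn's insertion theorem gives a continuous function $\theta$ between them. Put $\xi=(\cos\theta,\sin\theta)$.

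Now set
$$\Theta_i^j(a)=\int_0^a1_{A_i^j},\qquad P_i^j=\Theta_i^j\circ H_i^j .$$
Along a subsequence, $P^j_i\to P_i=\Theta_i\circ H_i$ uniformly on $B$, where $\Theta_i$ is nondecreasing and $1$-Lipschitz. By (4.7), $\|P-F\|\le C\sqrt T\le\delta$ for small $T$. Almost everywhere $\nabla P_i$ lies on the segment $[0,\nabla H_i]$, so (4.6) gives (a).

The gradients $\nabla P_i^j=1_{E_i^j}\nabla H_i^j$ are bounded in $L^1(B)$ by (4.3). They therefore converge to $\nabla P_i$ as measures on $\operatorname{int}B$. Moreover,
$$\theta_1^j-\theta=o(1)\ \text{ on }E_1^j,\qquad-o(1)\le\theta_2^j-\theta\le\pi+o(1)\ \text{ on }E_2^j,$$
uniformly. Passing to the limit gives (b). The condition on $\xi$ in (c) holds by construction. The condition on $\nabla P_2$ is a closed convex cone condition satisfied by every $\nabla P_2^j$, so it also passes to the limit. ∎

**PROPOSITION 4.3.** *Let $F\in\mathcal M^+$ be smooth with $\det F'>0$ near a compact set $Z\subseteq B_R$. For every $\delta\in(0,1)$ there is a smooth map $f$ on $B_R$ such that*
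$$\det f'>0,\qquad\|f-F\|\le\delta,\qquad\nabla f_i(x)\in\widehat C_i^\delta(F,x),$$
*and $\nabla f_i(x)\in C_i^\delta(F,x)$ for $x\in Z$.*

**PROOF.** Take $N$ and $\lambda$ as in Proposition 4.2 for the disc $B_{R+1}$, with $Z\subset\operatorname{int}N$. Choose a smooth function $0\le\gamma\le\gamma_0$ which vanishes near $Z$ and equals $\gamma_0$ outside a compact set $N_0\subset\operatorname{int}N$. Scale it so that $0<\gamma_0\le\delta/4$, $\|\nabla\gamma\|\le\delta/2$, and $\nabla F_i\pm\nabla\gamma$ is within angle $\lambda$ of $n_i$ on $N$.

Let $P,\xi$ be given by Proposition 4.2 with tolerance $\gamma_0$, and put
$$Q_i=\operatorname{median}\{F_i-\gamma,\ P_i,\ F_i+\gamma\}.$$
Then $Q=F$ near $Z$, $Q=P$ off $N_0$, and $\|Q-F\|\le\delta/2$. Almost everywhere, $\nabla Q_i$ equals $\nabla P_i$ or $\nabla F_i\pm\nabla\gamma$. Consequently:

- $\nabla Q_i(x)\in\widehat C_i^{\delta/2}(F,x)$;
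- $\nabla Q_1$ is within angle $2\lambda$ of $\xi$, and $\xi\wedge\nabla Q_2\ge0$;
- on $N$, $\nabla Q_i$ is within angle $\lambda$ of $n_i$.

Two sufficiently close points lie either both in $N$ or both outside $N_0$. Using the last item in the first case and Proposition 4.2 (b) in the second, we obtain
$$\nabla Q_1(y)\wedge\nabla Q_2(y')\ge-o(1)\,\|\nabla Q_1(y)\|\qquad\text{as }\|y-y'\|\to0, \tag{4.9}$$
uniformly for almost all pairs.

By Lemma 2.3, choose $w$ with nonzero gradient within angle $\lambda$ of the field obtained by rotating $\xi$ through $\pi/2$. For some $c>0$ and all sufficiently close $x,y$,
$$\xi(x)\wedge\nabla w(x)\ge c,\qquad\nabla Q_1(y)\wedge\nabla w(x)\ge c\,\|\nabla Q_1(y)\| .$$
Fix a small $\eta>0$, and put $f_2=k_\rho*Q_2+\eta w$. If $\rho$ is small enough, these inequalities and (4.9) give, on $B_R$,
$$\xi\wedge\nabla f_2>0,\qquad\nabla(k_\rho*Q_1)\wedge\nabla f_2\ge0 .$$
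In particular, $f_2$ has no critical points. Lemma 2.3 then provides $\tilde w$ with $\nabla\tilde w\wedge\nabla f_2>0$. With $f_1=k_\rho*Q_1+\tilde\eta\tilde w$, we have $\det f'>0$ for every $\tilde\eta>0$. The remaining bounds follow from those for $Q$ when $\eta$, $\rho$ and $\tilde\eta$ are chosen small, in this order. ∎

We can now prove the approximation theorem.

**THEOREM 4.1.** *Let $F:\mathbb R^2\to\mathbb R^2$ be locally Lipschitz and proper, with all fibres nonempty and connected. For all $R,\delta>0$ there is a smooth embedding $f:B_R\to\mathbb R^2$ such that, for every $x\in B_R$ and $i=1,2$,*
$$\|f(x)-F(x)\|\le\delta,\qquad\nabla f_i(x)\in\operatorname{conv}\,\partial F_i(D(x,\delta))+B_\delta .$$

**PROOF.** By Lemma 2.1, after changing the sign of $F_2$ if necessary, $F\in\mathcal M^+$. We may assume $\delta<1$. Put
$$Z=\{x\in B_R:\operatorname{dist}(x,\Sigma)\ge\delta/2\}.$$
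Proposition 4.1 gives a $\delta/2$-approximation $F^*\in\mathcal M^+$ on $B_{R+1}$ which is smooth with positive determinant near $Z$. Apply Proposition 4.3 to $F^*$ with tolerance $\delta/2$.

The resulting map $f$ has positive determinant and $\|f-F\|\le\delta$. Its gradients lie in $C_i^\delta(F,x)$ on $Z$, and in $\widehat C_i^\delta(F,x)$ elsewhere. Off $Z$ the disc $D(x,\delta)$ meets $\Sigma$, so these two sets coincide.

Finally, carry out the construction on the larger disc $B_{R'}$ of Lemma 2.2. Then $f$ is injective on $B_R$. ∎

**THEOREM 4.2.** *Let $F:\mathbb R^2\to\mathbb R^2$ be locally Lipschitz and proper. The following are equivalent.*

(i) *For every $x^0$, there is a Jacobian consistent smoothing approximation function satisfying Assumption A.*

(ii) *For every $x^0$, there is a smoothing approximation function satisfying Assumption A.*

(iii) *For every $y$, the solution set of $F(x)=y$ is nonempty and connected.*

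*In* (i), *$f$ can be chosen smooth in $x$ and such that, for every $x$,*
$$\operatorname{dist}(f_x(x',\varepsilon),\partial_CF(x))\to0\qquad\text{as }x'\to x,\ \varepsilon\downarrow0. \tag{4.10}$$

**PROOF.** Clearly (i) implies (ii).

Assume (ii). As $x^0$ varies, the sets $L_0$ exhaust the plane. Given $R$, Lemma 2.2 therefore applies to $f=f(\cdot,\varepsilon)$ for a suitable smoothing and all small $\varepsilon$. Every $y\in B_R$ has an $f$-preimage in $B_{R'}$. Letting $\varepsilon\to0$ shows that $F$ is onto.

Suppose $F(x)=F(x')=y$ with $x,x'\in B_R$. The segment $[f(x),f(x')]$ lifts to a path in $B_{R'}$ from $x$ to $x'$, on which $\|F-y\|\le2\mu\varepsilon$. A Hausdorff limit of these paths is a connected subset of $F^{-1}(y)$ containing both points. This proves (iii).

Assume (iii), and let $L_0\subseteq B_R$. Take a locally finite smooth partition of unity $\{\zeta_k\}_{k\ge0}$ with compact supports, such that $\zeta_0=1$ near $B_R$ and $\zeta_0$ is supported in $\operatorname{int}B_{R+1}$. Given $\varepsilon>0$, put $\delta=\min\{\varepsilon,1\}$. Let $f^0$ be the map of Theorem 4.1 on $B_{R+1}$. For $k\ge1$, let $f^k$ be a mollification of $F$ which is a $\delta$-approximation on the support of $\zeta_k$. Define
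$$f(\cdot,\varepsilon)=\sum_k\zeta_kf^k .$$
This is a smoothing approximation function with $\mu=1$, and it satisfies Assumption A. Moreover,
$$f_x=\sum_k\zeta_k\,(f^k)'+\sum_k(f^k-F)\nabla\zeta_k^{\,T}.$$
The rows of the first sum lie in $C_i^\delta(F,x)$, and the second sum is locally $O(\delta)$. Upper semicontinuity and convexity of the subdifferentials give (4.10), and hence (i). ∎

Theorem 4.1 of [22] states that, under Assumption A and with a Jacobian consistent smoothing, Algorithm 3.1 of that paper either stops at a solution or generates iterates with $F(x^k)\to0$. We thus obtain the following.

**COROLLARY 4.1.** *Let $F\in\mathcal M$. For every starting point there is a smoothing with which the trust region method of* [22] *either solves* (1.1) *in finitely many steps or satisfies $F(x^k)\to0$. In particular, this holds for every locally Lipschitz homeomorphism of $\mathbb R^2$ onto itself.*

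**COROLLARY 4.2.** *Let $F\in\mathcal M$, and suppose that $F_i$ is $L_i$-Lipschitz with respect to a norm $|\cdot|_i$ on $\mathbb R^2$, for $i=1,2$. On every disc, $F$ is a uniform limit of smooth embeddings whose components satisfy the same two Lipschitz bounds.*

**PROOF.** Since $F$ is onto, $L_i>0$. The components of the map in Theorem 4.1 are $(L_i+C\delta)$-Lipschitz, with $C$ depending only on the norms. Multiply them by $L_i/(L_i+C\delta)$ and let $\delta\to0$. ∎

## 5. Conclusion

For proper locally Lipschitz systems in two variables, a nonsingular smoothing exists on every level set exactly when all the systems $F(x)=y$ have nonempty connected solution sets. Requiring Jacobian consistency excludes no further system.

This is an existence result. It gives no efficient way to evaluate $f$, no continuity of $f$ in $\varepsilon$, and no bound on $f_x^{-1}$ that is uniform in $\varepsilon$. Definition 2.1 and Assumption A require none of these.

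Two questions are left open. The flow acts on each component separately, which suits $\partial_CF$, and we do not know whether consistency with Clarke's smaller generalised Jacobian can also be achieved. The intersection argument in Proposition 3.1 is specific to the plane, and we do not know whether conditions (i) and (ii) of Theorem 4.2 remain equivalent for $n\ge3$.
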